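# Network Flow-Control with Noisy Prices: The Optimal Loss for Steep Prices and Many Local Flows

Claude

*Autonomous unpublished manuscript*

***Abstract*— Stochastic approximation implementations of Kelly's primal algorithm converge despite noise in the congestion prices. We ask how much utility must be lost on the way, for smooth utilities and prices and independent Gaussian noise of variance $\sigma^2$. Tuned first-order and Newton recursions lose a constant times $\log T$ in $T$ slots. We prove *a)* a lower bound on this constant for every convergent end-to-end algorithm on every network, with zero delays and almost all price offsets, and *b)* a nearly matching upper bound when prices are steep and each link carries many small single-link flows. In that limit the optimal constant is $\frac{\sigma^2}{2}\sum_l 1/p_l'$, a sum over links of inverse price slopes. Newton's constant exceeds it by an unbounded factor. The proposed algorithm needs a common slot counter and tolerates bounded delays. Its sources exchange no messages: they pool their measurements by perturbing their rates.**

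**Keywords**

Network flow-control, Kelly's primal algorithm, stochastic approximation, second-order methods, lower bounds, implicit communication.

## I. Introduction

### A. Problem Description

Let $R$ and $L$ be finite sets of sources and links. Source $r$ sends at rate $x_r$ over a non-empty set of links $L_r$, and $R^l$ denotes the sources that use link $l$. The primal algorithm of [1] maximizes

$$V(x)=\sum_{r\in R}U_r(x_r)-\sum_{l\in L}\int_0^{y_l}p_l(y)\,dy,\qquad y_l=\sum_{s\in R^l}x_s .$$

*Assumption 1:* Each $x_r$ ranges over a compact interval $C_r$, on which $U_r$ is $C^3$ and $U_r''\le-\mu<0$. On the resulting range of loads, $p_l$ is $C^2$ and $p_l'>0$. The maximizer $x^*$ of $V$ is interior to $C=\prod_rC_r$.

In slot $t$, source $r$ observes only the noisy price of its route:

$$q_r(t)=\sum_{l\in L_r}p_l\Big(\sum_{s\in R^l}x_s\big(t-\tau^l_{s,r}(t)\big)\Big)+\epsilon_r(t).$$

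The $\epsilon_r(t)$ are $N(0,\sigma^2)$, independent of each other and of the past. The delays are bounded by a constant $\bar\tau$ and may depend on the past. In an *end-to-end algorithm*, $x_r(t)$ is any measurable function of $q_r(1),\dots,q_r(t-1)$ and of a random seed shared by all sources. Its *loss* is

$$\mathcal L(T)=\sum_{t\le T}\big(V(x^*)-V(x(t))\big).$$

Put $w_r=1/|U_r''(x_r^*)|$, $\beta_l=p_l'(y_l^*)$ and $H=-\nabla^2V(x^*)$, so that

$$z^THz=\sum_r\frac{z_r^2}{w_r}+\sum_l\beta_l\Big(\sum_{s\in R^l}z_s\Big)^2 .$$

Abdulla and Bhatnagar [2] implement the primal algorithm with tapering stepsizes and show convergence w.p. 1. To speed it up, they let each source perturb its rate, estimate $\sum_{l\in L_r}p_l'$ from the response, and rescale its gain. Convergence and limiting fluctuations under noisy feedback are also studied in [3].

The limit of such rescaling is classical. With zero delays, consider

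$$x(t+1)=x(t)+t^{-1}G\,\big(U'(x(t))-q(t)\big),\qquad(1)$$

clipped to $C$, where all eigenvalues of $GH$ have real part above $1/2$. The quadratic strong law ([4] in one dimension, [5] in general) gives $\mathcal L(T)/\log T\to\frac12\operatorname{tr}(H\Sigma)$ a.s. on convergent trajectories, where

$$(GH-\tfrac12I)\Sigma+\Sigma(HG^T-\tfrac12I)=\sigma^2GG^T.\qquad(2)$$

Here $\Sigma\succeq\sigma^2H^{-2}$, with equality for the Newton gain $G=H^{-1}$. This is the efficient covariance attained by adaptive [6] and averaged [7] stochastic approximation. The benchmark to beat is therefore $\frac{\sigma^2}2\operatorname{tr}H^{-1}$. Oracle lower bounds such as those of [8] concern the order of the error for a single optimizer. Neither line of work exploits the fact that the $|R|$ observations measure only $|L|$ prices.

### B. Proposed Bounds

For $S\subset R$ define

$$\chi_r(S)=\sum_{l\in L_r}\beta_l\sum_{s\in S\cap R^l}w_s,\qquad W=\sum_{r\in R}w_r,\qquad \Lambda=\sum_{l\in L}\frac1{\beta_l}.$$

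The *local* sources of link $l$ form the set $S_l=\{r:L_r=\{l\}\}$. Put $W_l=\sum_{r\in S_l}w_r$ and $b_l=\beta_lW_l$.

In §II we take zero delays and add an unknown offset to each link price. For almost all offsets, every convergent end-to-end algorithm has loss constant at least $\frac{\sigma^2}2\sum_{r\in S}w_r/(1+\chi_r(S))$, for every $S$.

In §III and §IV we approach this bound under the following condition, which has parameters $B$ and $d$.

*Assumption 2:* For every link $l$ and every $r\in R^l$: *a)* $b_l\ge B$, *b)* $\chi_r(R)\le B^{3/2}$, and *c)* $w_r\le\nu W_l$, where $\nu=B^{-3d}$.

Thus prices are steep, and each link carries local traffic made up of many small flows. For large $d$, and then large $B$, both bounds are within an arbitrarily small relative error of $\sigma^2\Lambda/2$. In §V we show that Newton's constant is at least $B-1$ times this value. The perturbations that [2] spends on estimating curvature can therefore achieve far more when they carry measurements.

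Several ingredients are borrowed. The lower bound combines an auxiliary observation law, as in [9], with an almost-everywhere argument in the style of [10]. Signalling through control actions goes back to [11] and is used for multiplayer bandits in [12]. We also draw on computation by an additive channel [13], the energy cost of information in Gaussian noise [14], analog codes built from expanding maps [15], and relaying by noisy populations [16]. The step particular to this paper is that the sources jointly encode a number that none of them knows, at negligible extra cost.

## II. A Lower Bound for End-to-End Algorithms

Let all delays be zero. Replace $p_l$ by $p_l+\theta_l$, where $\theta$ ranges over an open set $\Theta\subset\mathbb R^L$ on which Assumption 1 holds. The algorithm may depend on all network data except $\theta$. The quantities $V$, $x^*$, $w_r$ and $\beta_l$ now depend on $\theta$. Write

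$$g_r(t)=\nabla_rV(x(t)),\qquad I_r(T)=\sum_{t\le T}g_r(t)^2 .$$

The idea is that $I_r(T)/2\sigma^2$ limits what source $r$ can learn, whatever the other sources do.

*Lemma 1:* Fix an end-to-end algorithm, a source $r$ and $\eta\in(0,1/5)$. For almost every $\theta$, almost surely, every sufficiently large power of two $T$ satisfies

$$\mathcal L(T)\ge\tfrac\mu2T^{2\eta}\qquad\text{or}\qquad I_r(T)\ge(1-5\eta)\sigma^2\log T.$$

*Proof:* By the implicit function theorem, $x^*(\theta)$ is $C^1$ and $\partial x^*/\partial\theta_l=-H^{-1}\mathbf 1_{R^l}$. Suppose that all partial derivatives of $x_r^*$ vanish at some point. Then $z=H^{-1}\mathbf 1_{\{r\}}$ sums to zero over every $R^l$. Hence $(Hz)_s=z_s/w_s$ and $z=w_r\mathbf 1_{\{r\}}$, which contradicts $L_r\ne\emptyset$.

Thus $\Theta$ is covered by countably many cubes, on each of which one partial derivative of $x_r^*$ is bounded away from zero. Fix such a cube $\Theta_0$. There is a constant $c_0$ with

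$$\operatorname{Leb}\{\theta\in\Theta_0:|x_r^*(\theta)-a|\le\delta\}\le c_0\delta\qquad\text{for all }a\text{ and all }\delta>0.\qquad(3)$$

Let $P_\theta$ be the law of the system. Let $Q_\theta$ be its law when source $r$ alone is shown $U_r'(x_r(t))+\epsilon_r(t)$ in place of its price. Under $Q_\theta$, the law of the trajectory of $r$ does not depend on $\theta$. Comparing Gaussian densities, the likelihood ratio $\Xi_T=dP_\theta/dQ_\theta$ of the first $T$ slots satisfies, under $P_\theta$,

$$2\sigma^2\log\Xi_T=I_r(T)-2\sum_{t\le T}g_r(t)\epsilon_r(t).\qquad(4)$$

Let $\bar x_r$ be the mean of $x_r(1),\dots,x_r(T)$, and let $F_T$ be the event $|\bar x_r-x_r^*(\theta)|\le T^{\eta-1/2}$. By (3) and Fubini's theorem,

$$\int_{\Theta_0}P_\theta\big(F_T,\ \Xi_T\le T^{1/2-2\eta}\big)\,d\theta\le T^{1/2-2\eta}\int_{\Theta_0}Q_\theta(F_T)\,d\theta\le c_0T^{-\eta}.$$

This is summable over powers of two. By the Borel–Cantelli lemma, for almost every $\theta$, almost surely, each large power of two either violates $F_T$ or has $\Xi_T>T^{1/2-2\eta}$.

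In the first case, strong concavity gives $\mathcal L(T)\ge\frac\mu2T(\bar x_r-x_r^*)^2\ge\frac\mu2T^{2\eta}$. In the second case the claim follows from (4), because the martingale there is $o(I_r(T))+O(1)$ a.s. □

*Theorem 1:* Let Assumption 1 hold on $\Theta$, let the delays be zero, and fix an end-to-end algorithm. For almost every $\theta\in\Theta$, almost surely on the event $x(t)\to x^*$,

$$\liminf_{T\to\infty}\frac{\mathcal L(T)}{\log T}\ \ge\ \frac{\sigma^2}2\max_{S\subset R}\sum_{r\in S}\frac{w_r}{1+\chi_r(S)} .$$

*Proof:* If $z$ vanishes outside $S$, the Cauchy–Schwarz inequality at each link gives

$$\sum_l\beta_l\Big(\sum_{s\in R^l}z_s\Big)^2\le\sum_{r\in S}\chi_r(S)\frac{z_r^2}{w_r}.\qquad(5)$$

Restricting the following maximum to such $z$, we obtain

$$g^TH^{-1}g=\max_z\,(2g^Tz-z^THz)\ge\sum_{r\in S}\frac{w_rg_r^2}{1+\chi_r(S)}.$$

For $g=\nabla V(x)$ and $x\to x^*$, Taylor expansion gives $V(x^*)-V(x)=(\frac12+o(1))g^TH^{-1}g$. On convergent trajectories, therefore,

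$$\mathcal L(T)\ge(\tfrac12-\eta)\sum_{r\in S}\frac{w_rI_r(T)}{1+\chi_r(S)}-O(1).$$

Apply Lemma 1 to every source and let $\eta\to0$ along a sequence. Since $\mathcal L$ is non-decreasing, the bound extends from powers of two to all $T$. □

If all $U_r'$ and $p_l$ are affine, the expansion is exact and convergence need not be assumed.

## III. An Algorithm that Pools Measurements

Divide prices and utilities by $\sigma$, so that $\sigma=1$. Fix an integer $d\ge6$ and a power of two $B$, and set

$$M=B^d,\quad J=(d-5)\log_2B,\quad m=\lceil B^{2/3}\rceil,\quad\gamma=(1+B^{3/2})^{-1},$$

$$A=B^{-1/4},\quad D=\lceil\log^2B\rceil,\quad\mathcal E=2(\sqrt{d+8}+3)^2\log B,\quad\delta_j=j^{-1/7}.$$

Throughout, "$B$ large" means above a threshold that depends only on $d$. The letter $c$ denotes constants that depend only on $d$.

### A. The Code

*Lemma 2:* For $B$ large there are $\lambda_1,\dots,\lambda_D\in\{1,\dots,M\}$ such that $F(x)=D^{-1}\sum_k\cos\lambda_kx$ satisfies $F(x)\le(\log B)^{-1/4}$ for $B/M\le|x|\le\pi$.

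*Proof:* Choose the $\lambda_k$ independently and uniformly. In the stated range, $EF(x)\le1/(M|\sin(x/2)|)\le\pi/B$. By Hoeffding's inequality, $F(x)$ exceeds its mean by $\frac12(\log B)^{-1/4}$ with probability at most $\exp(-\frac18\log^{3/2}B)$. Take a union bound over a net of mesh $1/(MB)$, and use that $F$ is $M$-Lipschitz. □

### B. The Rounds

To *bid* $\pi$ means to send at the rate that maximizes $U_r(x)-\pi x$ over $C_r$. The optimal bid is $q_r^*=U_r'(x_r^*)$. Source $r$ stores an anchor rate $\check x_r\in C_r$, an estimate $\hat q_r$ and a proposed bid, all initialized arbitrarily. Round $j=1,2,\dots$ has four steps.

*Step 1 (anchor and slope).* In a *probe*, every source holds a bid for $\lceil\log(j+1)\rceil$ slots and reads the last price. The first probe uses the bids $\alpha_r=U_r'(\check x_r)$. With its reading $q_r$, source $r$ performs the first-order update of [2],

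$$\check x_r:=\check x_r+j^{-3/4}(\alpha_r-q_r),\quad\text{clipped to }C_r.$$

One further probe is made for each link $l$. In it, the sources of $S_l$ bid $\alpha_r-\delta_j$ and the others bid $\alpha_r$. From its reading $q_r'$, each $r\in S_l$ forms $(q_r'-q_r)/\delta_j$. Let $\hat b_r$ be the larger of 1 and the mean of these quotients over all rounds so far.

The *base bid* $\pi_r$ is the proposed bid, projected on $[\alpha_r-\delta_j,\alpha_r+\delta_j]$.

*Step 2 (settling).* There are $m+1$ windows of $4^j$ slots each. In window $k=0,\dots,m$, source $r$ bids $\pi_r^k$ and observes the mean price $\bar q_r^k$, where

$$\pi_r^0=\pi_r,\qquad\pi_r^{k+1}=\pi_r^k+\gamma(\bar q_r^k-\pi_r^k).$$

The last mean, $\rho_r=\bar q_r^m$, is the *reference* of source $r$.

*Step 3 (broadcast).* This step is run only when $J$ divides $j$. The procedure of §III-C is performed on each link in turn and gives $r$ a phase $\hat\phi_{r,l}$ for every $l\in L_r$. The new $\hat q_r$ is the number closest to $\rho_r$ that satisfies

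$$2^j\hat q_r/B\equiv\sum_{l\in L_r}\hat\phi_{r,l}\pmod{2\pi}.$$

*Step 4 (check).* The new proposed bid is $\hat q_r$, projected on $[\rho_r-B2^{-j},\rho_r+B2^{-j}]$.

Step 2 brings the link prices very close to their optimal values, and Step 3 lets the sources read them very accurately. Step 4 limits the harm done by a wrong reading.

### C. The Broadcast on a Link

To *send* real numbers $f_r$, $r\in S_l$, the sources of $S_l$ bid $\pi_r-2^{-j/2}f_r/\hat b_r$ for $2^j$ slots. The perturbation is truncated to $[-\delta_j,\delta_j]$. All other sources bid $\pi_r$. Each $r\in R^l$ records $Y_r=2^{j/2}(\bar q_r-\pi_r)$, where $\bar q_r$ is its mean price in the window.

A *transmission* sends complex numbers, the real parts first and then the imaginary parts. Let $Y_{r,a}$ be the complex record of transmission $a$. Each transmission has an integer *frequency* and is of one of three kinds.

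- The *seed* has frequency 1 and sends $f_r=A\exp\big(\frac1{2B^2}+\mathrm i\,2^j\rho_r/B\big)$.
- A *product* of earlier seed or product transmissions $a,a'$, possibly equal, sends $f_r=Y_{r,a}Y_{r,a'}/A$. Its frequency is the sum of theirs.
- *Output* $k$ has frequency $\lambda_k$ and sends $f_r=\sqrt{\mathcal E/D}\;Y_{r,a}/A$, where $a$ is a seed or product of frequency $\lambda_k$.

The broadcast consists of the seed, then products that reach each $\lambda_k$ by squaring and multiplying, and then the $D$ outputs. This schedule does not depend on $j$. It has at most $c\log^3B$ transmissions, all of frequency at most $M$.

Finally, $\hat\phi_{r,l}$ is the multiple $\psi$ of $2\pi/(MB)$ in $[0,2\pi)$ that maximizes the *score*

$$D^{-1/2}\operatorname{Re}\sum_{k=1}^DY_{r,\text{output }k}\;e^{-\mathrm i\lambda_k\psi}.$$

Besides its own $U_r$ and $C_r$, a source needs only $\sigma$, $B$, $d$, the code, the slot counter, the number of links and the labels of its own links.

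## IV. Convergence Analysis

The symbols $O(\cdot)$ and $o(\cdot)$ now refer to $j\to\infty$. They may depend on the network, on $B$ and $d$, and on the sample path. We write $X\approx X'$ if $X-X'=O(\delta_j\log^nj)$ for some fixed $n$. For a sequence indexed by rounds, $\operatorname{Av}X=\limsup_n\frac1n\sum_{j\le n}X(j)$.

Let $Z_r^k$ be $2^j$ times the mean noise of source $r$ in window $k$ of Step 2. Let $Z_{r,a}$ be $2^{j/2}$ times its complex mean noise in transmission $a$. All real components of these variables are independent standard normals. There are boundedly many per round, so almost surely they are $O(\sqrt{\log j})$.

### A. Convergence and Linearization

Define

$$\langle e,e'\rangle=\sum_rw_re_re_r',\qquad(\mathcal Ke)_r=\sum_{l\in L_r}\beta_l\sum_{s\in R^l}w_se_s,\qquad\ell(e)=\|e\|^2+\langle e,\mathcal Ke\rangle,$$

where $\|e\|^2=\langle e,e\rangle$. The bids $q^*+e$ give rates $x_r^*-w_re_r+O(e_r^2)$. Hence the undelayed route prices and the loss per slot are, respectively,

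$$q^*-\mathcal Ke+O(\|e\|^2)\qquad\text{and}\qquad\tfrac12\ell(e)+O(\|e\|^3).\qquad(6)$$

Delays affect only the first $\bar\tau$ slots of a window. They change the mean price of a window of $n$ slots by $O(1/n)$.

*Lemma 3:* Under Assumption 1, almost surely, all bids of round $j$ are $q_r^*+O(\delta_j)$, and eventually $|\alpha_r-q_r^*|\le\delta_j$. If $r\in S_l$ and $b_l>1$, then $\hat b_r=b_l+O(\delta_j)$.

*Proof:* Let $X_j$ be the squared Euclidean distance from $\check x$ to $x^*$ at the start of round $j$. Once probes are longer than $\bar\tau$, strong concavity gives

$$E(X_{j+1}\mid\text{past})\le(1-2\mu j^{-3/4})X_j+c_1j^{-3/2}$$

for some constant $c_1$. Thus $j^{1/3}X_j+c_1\sum_{i\ge j}(i+1)^{1/3}i^{-3/2}$ is a non-negative supermartingale from some round on. It is a.s. bounded, so $\alpha_r-q_r^*=O(j^{-1/6})=o(\delta_j)$.

The bound on the bids follows from the projection and truncation in Steps 1 and 3, and by induction on $k$ in Step 2.

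By (6), each quotient in Step 1 is eventually $b_l+O(\delta_j)$ plus Gaussian noise. The mean of these noise terms over $j$ rounds is Gaussian with variance $O(j^{-5/7})$. By the Borel–Cantelli lemma it is $o(\delta_j)$. □

For the rest of the section, let Assumption 2 hold with $B$ large. It implies

$$|L_r|\le\sqrt B,\qquad B\Lambda\le W\le B^{3/2}\Lambda,\qquad\chi_r(\{r\})\le\nu B^{3/2}.\qquad(7)$$

We have $\mathcal K=\mathcal T^*\mathcal T$, where $(\mathcal Te)_l=\sqrt{\beta_l}\sum_{s\in R^l}w_se_s$ maps into Euclidean $\mathbb R^L$. The local sources alone give $\|\mathcal T^*y\|^2\ge\sum_lb_ly_l^2$. Together with (5), this shows that the non-zero eigenvalues of $\mathcal K$ lie in $[B,B^{3/2}]$. Hence $\mathcal P=I-\gamma(I+\mathcal K)$ satisfies

$$0\preceq\mathcal P\preceq I,\qquad\|\mathcal K\mathcal P^m\|\le B^{3/2}(1-B^{-1/2})^m\le\varrho:=B^{3/2}e^{-B^{1/6}}.\qquad(8)$$

Let $\tilde p_l$ be the undelayed price of link $l$ under the bids $\pi^m$. Put

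$$\tilde q_r=\sum_{l\in L_r}\tilde p_l,\qquad h=2^j(\tilde q-q^*),\qquad v^k=2^j(\pi^k-q^*),\qquad v=v^0,$$

and $u^k=\gamma\sum_{i<k}\mathcal P^{k-1-i}Z^i$. The reference satisfies

$$2^j(\rho_r-\tilde q_r)=Z_r^m+O(2^{-j}).\qquad(9)$$

*Lemma 4:* Almost surely, $\|v\|=O(\sqrt{\log j})$, $\operatorname{Av}\|v\|^2<\infty$, and

$$v^k\approx\mathcal P^kv+u^k,\qquad h\approx-\mathcal K\mathcal P^mv-\mathcal Ku^m.\qquad(10)$$

*Proof:* By (6) and Lemma 3,

$$v^{k+1}=\mathcal Pv^k+\gamma Z^k+O(\delta_j\|v^k\|+2^{-j}),\qquad h=-\mathcal Kv^m+O(\delta_j\|v^m\|).$$

So both relations in (10) hold with error $O(\delta_j(\|v\|+\sqrt{\log j}))$.

Eventually the interval of Step 1 contains $q_r^*$, and projecting on it cannot increase the error. Step 4 then gives $|v_r(j+1)|\le2B+2^{j+1}|\rho_r-q_r^*|$. By (8) and (9), for all large $j$,

$$\|v(j+1)\|\le\tfrac12\|v(j)\|+\xi_j,\qquad\xi_j=1+2B\sqrt W+2\|Z^m-\mathcal Ku^m\|.$$

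The $\xi_j$ are i.i.d., square-integrable and $O(\sqrt{\log j})$. This proves the first claim, and with it (10). The second follows by averaging $\|v(j+1)\|^2\le\frac12\|v(j)\|^2+2\xi_j^2$. □

### B. Analysis of a Broadcast

Fix a link $l$. Write $[f]=\sum_{r\in S_l}w_rf_r/W_l$ and $\phi_l=2^j\tilde p_l/B$. The *ideal broadcast* uses the same schedule and noise, with $2^j\rho_r/B$ in the seed replaced by $\phi_l+Z_r^m/B$, and with the records

$$Y_{r,a}=[f_a]+Z_{r,a},\qquad r\in R^l.$$

Its *energy* is $\mathcal Q=\sum_a\big(|[f_a]|^2+[|f_a|^2]/b_l\big)$.

*Lemma 5:* Almost surely, each actual record is $\approx$ its ideal value, and the loss during the broadcast is $\approx\mathcal Q/(2\beta_l)$.

*Proof:* The schedule is fixed, so all ideal values are bounded by powers of $\log j$. Products therefore preserve $\approx$. By (9), the seed is $\approx$ the ideal seed.

Suppose that the real numbers sent in a window are $\approx$ their ideal values $f$, extended by zero outside $S_l$. The truncation is eventually inactive. By Lemmas 3 and 4, the bid error $e$ satisfies $2^{j/2}e\approx-f/b_l$. Moreover,

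$$(\mathcal Kf)_r=b_l[f]\ \ \text{for }r\in R^l,\qquad\ell(f/b_l)=\frac1{\beta_l}\Big([f]^2+\frac{[f^2]}{b_l}\Big).$$

Both claims now follow from (6) by induction along the schedule. □

*Lemma 6:* Fix $r\in R^l$. Almost surely:

*a)* The upper long-run average of $\mathcal Q$ over broadcast rounds is at most $(1+\varepsilon_B)\mathcal E$. Here $\varepsilon_B$ depends only on $d$ and $B$, and $\varepsilon_B\to0$ as $B\to\infty$.

*b)* The broadcast rounds in which $\hat\phi_{r,l}$ is at circular distance more than $B/M$ from $\phi_l$ have upper frequency at most $3B^{-7}$.

*Proof:* We first control the ideal signals. Let $\Gamma$ be $A^{-2}$ times the largest modulus among

$$\big[e^{1/(2B^2)+\mathrm iZ^m/B}-1\big],\qquad[Z_a],\qquad[Z_aZ_{a'}],$$

where $a$ and $a'$ range over the seed and the products. Each is a weighted mean of independent variables $X$ with $EX=0$ and $Ee^{|X|/4}\le2$. This includes $a=a'$, since the square of a circular complex Gaussian has mean zero.

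For the real or imaginary part $X'$ of such a variable, $Ee^{tX'}\le e^{ct^2}$ when $|t|\le1/8$. The weights are at most $\nu$, and so is the sum of their squares. Hence $E\exp(\pm[X']/(8\sqrt\nu))\le c$. Since $A^2/(M\sqrt\nu)\ge B^{5/2}$, a union bound gives

$$P(M\Gamma>x)\le c\,e^{-B^2x}\log^6B.$$

Put $\Omega=e^{6M\Gamma}$. Then $P(\Omega>e^{6/B})\le B^{-7}$, and $E\Omega^8\to1$ as $B\to\infty$, uniformly over networks.

For a transmission $a$ of frequency $\lambda$, write $[f_a]=A_ae^{\mathrm i\lambda\phi_l}z_a$, where $A_a=\sqrt{\mathcal E/D}$ for outputs and $A_a=A$ otherwise. Let $n_a=1+|z_a-1|$. The seed has $n_a\le1+3\Gamma$. If $a''$ is the product of $a$ and $a'$, then

$$A[f_{a''}]=[f_a][f_{a'}]+[f_a][Z_{a'}]+[f_{a'}][Z_a]+[Z_aZ_{a'}].$$

Thus $|z_{a''}-z_az_{a'}|\le3\Gamma n_an_{a'}$, and so $n_{a''}\le(1+3\Gamma)n_an_{a'}$. By induction, a product of frequency $\lambda$ has $n_a\le(1+3\Gamma)^{2\lambda-1}$. An output adds at most one more factor $1+3\Gamma$. Therefore

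$$|z_a-1|\le\Omega-1\quad\text{for every transmission }a.\qquad(11)$$

*a)* By (11), $|[f_a]|\le A_a\Omega$. The numbers sent in the seed, in a product and in an output have moduli at most

$$2A,\qquad\frac{(\Omega+|Z_{s,a}|)(\Omega+|Z_{s,a'}|)}A,\qquad\sqrt{\mathcal E/D}\;\frac{\Omega+|Z_{s,a}|}A,$$

respectively, where $s$ is the sender. Substitute these bounds in $\mathcal Q$ and use $b_l\ge B$. This dominates $\mathcal Q$ by variables that are i.i.d. over broadcast rounds, with mean at most

$$\mathcal E\,E\Omega^2+c\Big(A^2+\frac1{A^2B}\Big)\log^3B.$$

The bracket equals $2B^{-1/2}$. The strong law proves *a)*.

*b)* By (11), the ideal score at $\psi$ is within $\sqrt{\mathcal E}(\Omega-1)$ of $\sqrt{\mathcal E}F(\phi_l-\psi)+N(\psi)$. Here $N(\psi)$ is a standard normal formed from the output noise of $r$. Let $\psi_0$ be the grid point nearest $\phi_l$. It is fixed before that noise is drawn. Each of the events

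$$\Omega>e^{6/B},\qquad\max_\psi N(\psi)>\sqrt{2(d+8)\log B},\qquad N(\psi_0)<-\sqrt{14\log B}$$

has probability at most $B^{-7}$, because the grid has $B^{d+1}$ points. The indicators of each event are i.i.d. over broadcast rounds.

Outside these events, Lemma 2 shows that the ideal score at $\psi_0$ exceeds that at any grid point farther than $B/M$ from $\phi_l$ by at least

$$\sqrt{\mathcal E}\Big(\cos\frac\pi B-(\log B)^{-1/4}-2(e^{6/B}-1)\Big)-\sqrt{2\log B}\,\big(\sqrt{d+8}+\sqrt7\big).$$

Since $\sqrt7<3$, this margin exceeds 1 for $B$ large. By Lemma 5, the actual scores differ from the ideal ones by $o(1)$. □

### C. The Total Loss

It remains to show that Step 2 is cheap. By (7),

$$E\|Z^k\|^2=W,\qquad E\langle Z^k,\mathcal KZ^k\rangle=\sum_rw_r\chi_r(\{r\})\le\nu B^{3/2}W.$$

The $Z^k$ are independent, and $\mathcal P$ is a contraction commuting with $\mathcal K$. Using $\gamma\le B^{-3/2}$ and $\|\mathcal K\|\le B^{3/2}$, we get

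$$E\,\ell(u^k)\le2mB^{-3}W,\qquad E\|\mathcal Ku^m\|^2\le m\nu W.\qquad(12)$$

*Lemma 7:* Almost surely, $\operatorname{Av}\|v\|^2\le cB^{-4}W$.

*Proof:* Say that $r$ *fails* in a broadcast round if $|Z_r^m|>B$, or if one of its phases $\hat\phi_{r,l}$ is off by more than $B/M$. By Lemma 6 and (7), failures have upper frequency at most $B^{-6}$ among broadcast rounds.

Suppose that $r$ does not fail in a late broadcast round $j_0$. The congruence in Step 3 then has a solution $q$ with

$$2^{j_0}|q-\tilde q_r|\le|L_r|B^2/M\le B^{5/2}/M.$$

By (9), $2^{j_0}|q-\rho_r|/B<3$. Solutions are $2\pi$ apart on this scale, so $\hat q_r=q$. Since $2^J=M/B^5$, every $j$ with $j_0\le j<j_0+J$ satisfies

$$2^{j+1}|\hat q_r-q_r^*|\le B^{-5/2}+M|h_r(j_0)|.$$

In Step 4, compare the projections of $\hat q_r$ and $q_r^*$. They differ by at most $\min\{|\hat q_r-q_r^*|,2B2^{-j}\}$. The projection of $q_r^*$ is at distance $(|\rho_r-q_r^*|-B2^{-j})_+$ from $q_r^*$. Whether or not $r$ fails, therefore,

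$$|v_r(j+1)|\le B^{-5/2}+M|h_r(j_0)|+4B\,I_{\{r\text{ fails at }j_0\}}+2|h_r(j)|+2(|Z_r^m(j)|-B)_+ +o(1).$$

Square this, multiply by $w_r$, sum over $r$ and average over $j$. Each $j_0$ serves $J$ rounds, so

$$\operatorname{Av}\|v\|^2\le cB^{-4}W+cJM^2\operatorname{Av}\|h\|^2.$$

By (8), (10) and (12),

$$\operatorname{Av}\|h\|^2\le2\varrho^2\operatorname{Av}\|v\|^2+2m\nu W.$$

For $B$ large, $2cJM^2\varrho^2\le\frac12$ and $JM^2m\nu\le B^{-4}$. Since $\operatorname{Av}\|v\|^2$ is finite by Lemma 4, the claim follows. □

*Theorem 2:* For every $\varepsilon>0$ there are $d$ and $B_0$ such that, for each power of two $B\ge B_0$, the algorithm of §III has the following properties under arbitrary bounded delays.

*a)* Under Assumption 1, $x(t)\to x^*$ w.p. 1.

*b)* Under Assumptions 1 and 2, w.p. 1,

$$\limsup_{T\to\infty}\frac{\mathcal L(T)}{\log T}\le(1+\varepsilon)\,\frac{\sigma^2}2\sum_{l\in L}\frac1{p_l'(y_l^*)} .$$

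*Proof:* Part *a)* follows from Lemma 3. For *b)* we bound the average loss per round.

Step 1 loses $O(\delta_j^2\log j)=o(1)$.

Step 2 loses $\frac12\sum_{k\le m}\ell(v^k)+o(1)$. By (10), (12), Lemma 7 and (7), its average loss is at most

$$cm\big(B^{3/2}\cdot B^{-4}W+mB^{-3}W\big)\le cB^{-1/6}\Lambda.$$

Step 3 runs once in $J$ rounds. By Lemmas 5 and 6, its average loss is at most $(1+\varepsilon_B)\mathcal E\Lambda/(2J)$.

If slot $T$ lies in round $j+1$, then $\log T\ge j\log4$. Also $J\log4=2(d-5)\log B$. Hence

$$\limsup_{T\to\infty}\frac{\mathcal L(T)}{\log T}\le\frac\Lambda2\left((1+\varepsilon_B)\frac{(\sqrt{d+8}+3)^2}{d-5}+cB^{-1/6}\right).$$

Choose $d$ so that the fraction is below $1+\varepsilon/2$, and then choose $B_0$. Undoing the normalization restores the factor $\sigma^2$. □

## V. Comparison with First- and Second-Order Algorithms

Take the first-order gain $G=\operatorname{diag}(w_r)$ in (1). Multiplying (2) by $G^{-1}$ and taking traces gives

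$$2\operatorname{tr}(H\Sigma)-\operatorname{tr}(G^{-1}\Sigma)=\sigma^2W.$$

Since $G^{-1}\preceq H$, the loss constant is at most $\sigma^2W/2$. On any network, Theorem 1 with $S=R$ limits the possible improvement on this value to a factor $1+\max_r\chi_r(R)$.

Now let Assumptions 1 and 2 hold throughout $\Theta$, with $d$ and $B$ as in Theorem 2. By (7),

$$\operatorname{tr}H^{-1}\ge\sum_r\frac1{H_{rr}}=\sum_r\frac{w_r}{1+\chi_r(\{r\})}\ge\frac B{B+1}W\ge(B-1)\Lambda.$$

Theorem 1 with $S=\bigcup_lS_l$ gives the lower bound

$$\frac{\sigma^2}2\sum_l\frac{W_l}{1+b_l}\ge\frac B{B+1}\cdot\frac{\sigma^2}2\Lambda.$$

Table I collects these bounds.

| Algorithm | Loss constant divided by $\sigma^2/2$ |
|---|---|
| Recursion (1), first-order gain | at most $W$ |
| Recursion (1), any admissible gain, including Newton's | at least $\frac B{B+1}W\ge(B-1)\Lambda$ |
| Algorithm of §III | at most $(1+\varepsilon)\Lambda$ |
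| Any convergent end-to-end algorithm, almost every $\theta$ | at least $\frac B{B+1}\Lambda$ |

TABLE I: Coefficient of $\log T$ in the loss, under Assumptions 1 and 2 and zero delays

In this regime, exact second-order information improves the tuned first-order recursion by a factor of at most $1+1/B$. Pooling improves it by a factor of about $W/\Lambda\ge B$. In the sense of Theorem 1, no convergent algorithm gains more than a further factor $(1+\varepsilon)(1+1/B)$.

As an example, take $U_r(x)=a_r\ln x$ and $p_l(y)=(y/c_l)^k$, families used in the experiments of [2]. Then $w_r=x_r^*/q_r^*$ and $\beta_l=kp_l(y_l^*)/y_l^*$. Consequently $\chi_r(R)\le k|L_r|$, and $b_l$ is $k$ times the local share of the load on $l$. Suppose that routes have bounded length and that every local share is at least $s>0$. Take $B$ to be the power of two in $(sk/2,sk]$. For large $k$, Assumption 2 holds as soon as each flow is at most a fraction $B^{-3d}$ of the local traffic on each of its links. The ratio $W/\Lambda$ then lies between $sk$ and $k$.

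The algorithm of §III establishes a limit and is not meant as a protocol. It needs very many flows and a very long horizon, and its common slot counter gives up the private clocks of [2]. We have not determined the optimal constant for few flows, for moderate price slopes, for links without local traffic, or for non-Gaussian noise.
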